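# THE NUMERICAL RANK OF THE OPTIMAL APPROXIMATE SYMMETRIC SOLUTION OF THE MATRIX EQUATION $AXB=C$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\widehat X$ be the least-squares symmetric solution of $AXB=C$ nearest to a symmetric matrix $X^*$, and let $C-AX^*B$ have rank at most $r$. We fix bounds on the condition numbers, the generalized singular values and the canonical correlations of the coefficients. Over all dimensions, the worst relative error of the best rank-$k$ approximation to $\widehat X-X^*$ is then $\exp(-\sqrt{abk/(2r)})$ up to constant factors, with explicit $a$ and $b$. Thus accuracy $\varepsilon$ can require a rank of order $\log^2(1/\varepsilon)$, although order $\log(1/\varepsilon)$ suffices when the equation is consistent or the least-squares solution is unique. For each fixed $k$, a family of large Gaussian problems attains the worst case up to a factor $O(k+1)$, with probability tending to one.

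*Mathematics subject classification:* 15A24, 15A18, 65F20, 65F55.

*Key words:* Least-squares solution, Optimal approximate solution, Numerical rank, Zolotarev number, Canonical correlation.

## 1. Introduction

We write $SR^{n\times n}$ for the symmetric matrices in $\mathbb R^{n\times n}$ and $\|\cdot\|$ for the Frobenius norm. Singular values are listed as $\sigma_1\ge\sigma_2\ge\cdots$ and continued by zeros. For $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{n\times p}$, $C\in\mathbb R^{m\times p}$ and $X^*\in SR^{n\times n}$, let $\widehat X$ be the matrix closest to $X^*$ among the symmetric minimizers of $\|AXB-C\|$. The initial residual and the correction are
$$R=C-AX^*B,\qquad Z=\widehat X-X^*.$$
Our subject is the following question.

**Problem 1.1.** *Fix an integer $r\ge1$ and numbers $1<\gamma<\kappa$, $0<\theta<\pi/2$. Let $\mathcal P=\mathcal P(r,\kappa,\gamma,\theta)$ consist of the data $(A,B,C,X^*)$, of all sizes, for which $Z\ne0$ and*

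1. *$\operatorname{rank}(R)\le r$;*
2. *$\operatorname{cond}(A)\operatorname{cond}(B)\le\kappa$, where $\operatorname{cond}$ is the quotient of the largest and the smallest nonzero singular value;*
3. *the finite nonzero generalized singular values $\gamma_i$ of $(A,B^T)$ satisfy $\gamma_i/\gamma_j\le\gamma$;*
4. *every nonzero principal angle between the ranges of $A^T$ and $B$ is at least $\theta$.*

*Find the order of magnitude of*
$$\Delta_k=\sup_{\mathcal P}\frac{\sigma_{k+1}(Z)}{\sigma_1(Z)},\qquad k=0,1,2,\ldots$$

The number $\Delta_k$ is the best relative accuracy in the spectral norm that any method can guarantee on $\mathcal P$ with a correction of rank $k$.

Symmetric solutions of a consistent equation $AXB=C$ go back to Chu [3] and Dai [4]. Wang and Chang [12] treated the least-squares problem by the generalized singular value decomposition (GSVD), and Yuan [14] treated the minimum-norm problem for a consistent equation by the canonical correlation decomposition (CCD). Liao and Lei [7] obtained $\widehat X$ by performing these two steps in succession; see also Deng and Boley [5]. Their formula produces a full matrix even when $R$ has rank one. Problem 1.1 asks how far this output can be compressed.

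For one Sylvester equation with positive definite coefficients and a right-hand side of low rank, the singular values of the solution decay geometrically; see Penzl [9] and Beckermann and Townsend [2]. The work closest to ours is that of Townsend and Wilber [10], who proved root-exponential upper bounds when the right-hand side itself has geometrically decaying singular values. Their bound for intervals contains a factor of order $\sqrt k$ and rounds the quotient of the two decay rates to an integer. For spectra in discs, they also showed that their rate cannot be improved if the right-hand side may be chosen freely. In Problem 1.1 the right-hand side of the second step is not free: it is produced by the first step, from the same $A$ and $B$.

To state the answer, let $\mathbf K(\lambda)$ be the complete elliptic integral of the first kind with modulus $\lambda$. Put
$$\rho(\tau)=\frac{2\pi\mathbf K(1/\tau)}{\mathbf K(\sqrt{1-\tau^{-2}})}\quad(\tau>1),$$
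so that $\rho(\tau)\sim\pi^2/\log(4\tau)$ as $\tau\to\infty$, and define
$$a=\rho(\gamma^2),\qquad b=\rho\big(\cot^4(\theta/2)\big),\qquad t_k=\sqrt{\frac{abk}{2r}}.\tag{1.1}$$
We prove that
$$c_1e^{-t_k}\le\Delta_k\le c_2e^{-t_k}\qquad(k\ge0),\tag{1.2}$$
where $c_1,c_2>0$ depend only on $r,\kappa,\gamma,\theta$. Consequently, the least rank that guarantees accuracy $\varepsilon$ on $\mathcal P$ is
$$\frac{2r}{ab}\log^2\frac1\varepsilon+O\Big(\log\frac1\varepsilon\Big),\qquad\varepsilon\to0.\tag{1.3}$$
Either step of [7] alone needs only rank $O(\log(1/\varepsilon))$. The lower bound says that the two logarithmic factors multiply, however $\widehat X$ is computed.

The argument has three parts. We rewrite the two steps as a Lyapunov equation followed by a Stein equation. We then refine the splitting argument of [10] to get the upper bound. For the lower bound, we construct data for which a block of $Z$ is a Kronecker product involving two Cauchy matrices.

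Section 2 collects the tools, and Section 3 proves (1.2). Section 4 shows that the same product structure arises for Gaussian coefficients when $m=p$ and $m/n\to\alpha\in(1/2,1)$.

## 2. Notations and Lemmas

The symbols $A^+$, $\mathcal R(A)$, $\|A\|_2$ and $\|A\|_*$ stand for the Moore–Penrose inverse, the range, the spectral norm and the nuclear norm. The Hadamard and Kronecker products are $*$ and $\otimes$. Positive constants $c,c'$ may change between occurrences, but never depend on matrix sizes or on the indices of singular values. Set
$$P=A^+A,\qquad Q=BB^+,\qquad H=P+Q-I,\qquad\mathcal N=\mathcal R(A^T)\cap\mathcal R(B),$$
and let $\mathcal M$ be the orthogonal complement of $\mathcal N$ in $\mathcal R(A^T)+\mathcal R(B)$.

We need only a part of each decomposition recalled in [7, Section 2]. With $s=\dim\mathcal N$, the middle blocks of the GSVD give $U\in\mathbb R^{m\times s}$ and $V\in\mathbb R^{p\times s}$ with orthonormal columns, and $\Gamma=\operatorname{diag}(\gamma_1,\ldots,\gamma_s)$, such that
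$$\mathcal R(U)\subset\mathcal R(A),\quad\mathcal R(V)\subset\mathcal R(B^T),\quad A^TU=BV\Gamma,\quad\mathcal R(BV)=\mathcal N.\tag{2.1}$$

The CCD shows that $H$ is the identity on $\mathcal N$ and leaves $\mathcal M$ invariant. Let $H_0$ be its restriction to $\mathcal M$. Each pair of principal vectors with cosine $\mu<1$ spans a plane on which $H_0$ has eigenvalues $\pm\mu$. Both vectors have squared components $(1\pm\mu)/2$ along the corresponding eigenvectors. The other eigenvalues of $H_0$ vanish. In particular, $\|H_0\|_2\le\cos\theta$ for data in $\mathcal P$.

The first lemma is contained in [2, proof of Theorem 2.1, and Corollary 3.2]. The error there has the form $f(T_1)Yf(-T_2)^{-1}$, where $f$ is Zolotarev's rational function, so the estimate holds in both norms below.

**Lemma 2.1.** ([2]) *Let $T_1,T_2$ be symmetric with spectra in $[t,\tau t]$, where $t>0$, $\tau>1$, and let $\operatorname{rank}(T_1Y+YT_2)\le q$. For every integer $j\ge0$ there is a matrix $Y_j$ of rank at most $qj$ such that*
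$$\|Y-Y_j\|_2\le4e^{-\rho(\tau)j}\|Y\|_2,\qquad\|Y-Y_j\|_*\le4e^{-\rho(\tau)j}\|Y\|_*.$$

For lower bounds we use two kernels:
$$\begin{aligned}&\text{(a)}\quad g(x,y)=\frac1{x+y}&&\text{on }\mathcal I=[t,\tau t];\\&\text{(b)}\quad g(x,y)=\frac1{1+xy}&&\text{on }\mathcal I=[-\cos\theta,\cos\theta],\text{ with }\tau=\cot^4(\theta/2).\end{aligned}\tag{2.2}$$
For finite positive measures $\nu,\nu'$ on $\mathcal I=[x_-,x_+]$, let $G:L^2(\nu')\to L^2(\nu)$ be the integral operator with kernel $g$. We say that $\nu$ has *type* $\beta\in\{0,1\}$ if
$$d\nu\ge c\,[(x_+-x)(x-x_-)]^{\beta-1/2}\,dx.$$
The exponential rate in the next lemma is classical; compare Widom [13]. We give a proof because we also need the factor in front of it.

**Lemma 2.2.** *If $\nu$ and $\nu'$ have type $\beta$, then in both cases of (2.2),*
$$\sigma_j(G)\ge c\,j^{-\beta}e^{-\rho(\tau)j}\qquad(j\ge1).$$

*Proof.* In case (b), substitute $\xi=(1+x)/(1-x)$ and $\zeta=(1-y)/(1+y)$. Both variables range over $[\tan^2(\theta/2),\cot^2(\theta/2)]$, the types are preserved, and
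$$\frac1{1+xy}=\frac2{(1-x)(1+y)}\cdot\frac1{\xi+\zeta}.$$
The factors $1-x$ and $1+y$ change singular values by bounded factors. It is therefore enough to treat (a), and by scaling we take $\mathcal I=[1/\tau,1]$. Decreasing either measure does not increase any singular value. Hence we may replace both by one measure comparable to the weight in the definition of type $\beta$.

Write $\rho=\rho(\tau)$ and $x(\varphi)=\operatorname{dn}(\mathbf K(\lambda)\varphi/\pi,\lambda)$, where $\lambda=\sqrt{1-\tau^{-2}}$. This is an even elliptic function of order two. It has periods $2\pi$ and $2\mathrm i\rho$, has simple poles at $\mathrm i\rho/2$ and $3\mathrm i\rho/2$, and satisfies $x(\varphi+\mathrm i\rho)=-x(\varphi)$. It maps $[0,\pi]$ monotonically onto $\mathcal I$. On this interval $|x'|$ is comparable both to $\sin\varphi$ and to $[(1-x)(x-1/\tau)]^{1/2}$.

Fix $0<\psi<\pi$ and let
$$h(\varphi,\psi)=\frac{x'(\varphi)}{x(\varphi)+x(\psi)}.$$
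In the rectangle with vertices $\pm\pi$ and $\pm\pi+2\mathrm i\rho$, the poles of $h(\cdot,\psi)$ are $\pm\psi+\mathrm i\rho$, with residue $1$, and $\mathrm i\rho/2$, $3\mathrm i\rho/2$, with residue $-1$. Integrate $he^{\mathrm il\varphi}$ around the rectangle. Since $h$ is odd in $\varphi$, we obtain
$$\int_0^\pi h(\varphi,\psi)\sin l\varphi\,d\varphi=\pi\,\frac{\cos l\psi-\cosh(l\rho/2)}{\sinh l\rho}\qquad(l\ge1).$$
Thus the operator $\mathcal T$ on $L^2(0,\pi)$ with kernel $h$ maps $\cos l\psi$ to $\pi\sin(l\varphi)/\sinh(l\rho)$ for $l\ge1$. It follows that
$$\|\mathcal Tf\|_{L^2}\ge2\pi e^{-N\rho}\|f\|_{L^2}\quad\text{for }f\in\operatorname{span}\{\cos\psi,\ldots,\cos N\psi\}.\tag{2.3}$$

For $\beta=0$, take $d\nu=d\psi$ and $N=j$. Then $Gf=\mathcal Tf/x'$ with $x'$ bounded, and the claim follows from (2.3) and the max–min principle.

For $\beta=1$, take $d\nu=x'(\psi)^2d\psi$ and $N=j+2$. The conditions $f(0)=f(\pi)=0$ leave a space of dimension at least $j$. For $v=f/(x')^2$ we have $\|Gv\|_{L^2(\nu)}=\|\mathcal Tf\|_{L^2}$, while Hardy's inequality gives
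$$\|v\|_{L^2(\nu)}=\|f/x'\|_{L^2}\le c\|f'\|_{L^2}\le cN\|f\|_{L^2}.$$
Again (2.3) proves the claim. □

The last two lemmas are used only in Section 4.

**Lemma 2.3.** *Fix $q$, one of the cases in (2.2), and finite positive measures $\nu,\nu'$ on $\mathcal I$. Consider a sequence of symmetric matrices $T$ whose spectra lie within $o(1)$ of $\mathcal I$, of bounded numbers $w_1,\ldots,w_q\ge0$, and of vectors $y_i,z_i$ $(1\le i\le q)$. Suppose that for every $l\ge0$,*
$$y_i^TT^ly_j\to\delta_{ij}\int x^ld\nu,\qquad z_i^TT^lz_j\to\delta_{ij}\int x^ld\nu',\qquad y_i^TT^lz_j\to0.$$
*Put $F=\sum_iw_i(y_iz_i^T+z_iy_i^T)$. Let $Y$ solve $TY+YT=F$ in case (a), and $Y+TYT=F$ in case (b). Then the singular values of $Y$ differ by $o(1)$ from the decreasingly ordered list of the numbers $w_i\sigma_j(G)$, each taken twice. The same holds with convergence in probability.*

*Proof.* In an orthonormal eigenbasis of $T$, with eigenvalues $\lambda_i$, we have $Y=(g(\lambda_i,\lambda_j))*F$. The listed numbers are the singular values of
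$$Y_\infty=\bigoplus_{i=1}^qw_i\begin{pmatrix}0&G\\G^*&0\end{pmatrix}.$$
Replacing $g$ by a symmetric polynomial that is uniformly within $\varepsilon$ of it near $\mathcal I\times\mathcal I$ changes $Y$ and $Y_\infty$ by $O(\varepsilon)$ in norm. We may therefore assume that $g$ is such a polynomial.

Then $Y=KDK^T$, where the columns of $K$ are finitely many of the vectors $T^ly_i,T^lz_i$. The matrix $D$ has fixed size and is formed from the $w_i$ and the coefficients of $g$. The nonzero singular values of $Y$ are those of $(K^TK)^{1/2}D(K^TK)^{1/2}$. The operator $Y_\infty$ has the same representation, with the same $D$, in terms of the monomials in the $2q$ function spaces. By hypothesis, $K^TK$ converges to the Gram matrix of these monomials, which proves the claim. The version in probability follows by passing to subsequences. □

Let $\mathcal W(q,q_1)$ be the Wishart law of $K^TK$, where $K\in\mathbb R^{q_1\times q}$ has independent standard normal entries.

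**Lemma 2.4.** ([1]; [11], [6, Sections 1.1, 2.1.2 and 2.2]) *The following limits hold in probability as $q\to\infty$.*

*(i) If $q/q_1\to y\in(0,1)$, the extreme eigenvalues of a $\mathcal W(q,q_1)$ matrix, divided by $q_1$, tend to $(1\pm\sqrt y)^2$.*

*(ii) Let $S_i\sim\mathcal W(q,q_i)$ be independent, with $q_i\ge q$ for $i=1,2$. Suppose that*
$$\frac q{q_1+q_2}\to\sin^2\chi_1,\qquad\frac{q_2}{q_1+q_2}\to\sin^2\chi_2,\qquad0<\chi_1\le\chi_2,\quad\chi_1+\chi_2<\frac\pi2,$$
*and put $\lambda_\pm=\sin^2(\chi_2\pm\chi_1)$. The largest eigenvalue of $(S_1+S_2)^{-1}S_2$ tends to $\lambda_+$. Its empirical eigenvalue distribution tends to the law on $[\lambda_-,\lambda_+]$ with density proportional to*
$$\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{\lambda(1-\lambda)}.$$
*For $q_2=q$, these eigenvalues are distributed as the squared cosines of the principal angles between two independent uniformly distributed $q$-dimensional subspaces of $\mathbb R^{q_1+q}$.*

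The largest eigenvalue is treated in [6] for even $q$. Its limit for odd $q$ follows by interlacing.

## 3. The Solution of Problem 1.1

We begin by putting the two steps of [7] in a form that displays the ranks of their right-hand sides.

**Theorem 3.1.** *Let $R_0=U^TRV$, and let $W$ be the solution of*
$$\Gamma^2W+W\Gamma^2=\Gamma(\Gamma R_0+R_0^T\Gamma).\tag{3.1}$$
*Then $C_0=AZB$ satisfies $U^TC_0V=W$ and*
$$C_0=AA^+RB^+B+U(W-R_0)V^T.\tag{3.2}$$
*Moreover, $\mathcal R(Z)\subset\mathcal N\oplus\mathcal M$ and*
$$Z+HZH=E+E^T,\qquad E=A^+C_0B^+=PZQ.\tag{3.3}$$

*Proof.* The matrix $C_0$ is the orthogonal projection of $R$ onto $\{AXB:X\in SR^{n\times n}\}$. Hence $D=AA^+RB^+B-C_0$ is orthogonal to this space, which means that $A^TDB^T$ is skew-symmetric. Its range therefore lies in $\mathcal N$.

Since $A^T$ is injective on $\mathcal R(A)$, (2.1) gives $\mathcal R(D)=\mathcal R(DB^T)\subset\mathcal R(U)$. Likewise $\mathcal R(D^T)\subset\mathcal R(V)$. Thus $D=U(R_0-W')V^T$ with $W'=U^TC_0V$, and (2.1) shows that $\Gamma(R_0-W')$ is skew-symmetric. Also, $\Gamma^{-1}W'=(BV)^TZ(BV)$ is symmetric. These two facts give
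$$\Gamma(\Gamma R_0+R_0^T\Gamma)=\Gamma^2W'+\Gamma W'^T\Gamma=\Gamma^2W'+W'\Gamma^2.$$
So $W'=W$, and (3.2) follows.

Next, $Z$ is the symmetric solution of $PZQ=E$ of least norm. It lies in the range of the adjoint of the map $X\mapsto PXQ$ on $SR^{n\times n}$, so $Z=Y+Y^T$ with $Y=PYQ$. This proves the assertion on $\mathcal R(Z)$. From $HP=QP$ and $QH=QP$ we get $HYH=QYP$. Since $E=Y+PY^TQ$, we obtain (3.3). □

Now let the data belong to $\mathcal P$. For a symmetric $F$ with range in $\mathcal N\oplus\mathcal M$, let $\mathcal S(F)$ be the solution $Y$ of $Y+HYH=F$ on that space. In blocks,
$$Y_{11}=\tfrac12F_{11},\qquad Y_{21}=Y_{12}^T=(I+H_0)^{-1}F_{21},\qquad Y_{22}=\sum_{l\ge0}(-1)^lH_0^lF_{22}H_0^l.$$
Since $\|H_0\|_2\le\cos\theta$ and $\|C_0\|\le\|R\|$, it follows that
$$\|\mathcal S(F)\|_2\le\frac{3\|F\|_2}{\sin^2\theta},\qquad\|Z\|_2\le\frac{6\|A^+\|_2\|B^+\|_2\|R\|}{\sin^2\theta}.\tag{3.4}$$

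The first block column of $Y$ and the block $Y_{12}$ each have rank at most $\operatorname{rank}(F)$. With $T=(I+H_0)(I-H_0)^{-1}$, the remaining block satisfies
$$TY_{22}+Y_{22}T^{-1}=2(I-H_0)^{-1}F_{22}(I+H_0)^{-1}.$$
The spectra of $T$ and $T^{-1}$ lie in $[\tan^2(\theta/2),\cot^2(\theta/2)]$. For each $j\ge0$, Lemma 2.1 therefore gives a splitting $Y=Y'+Y''$ with
$$\operatorname{rank}(Y')\le(j+2)\operatorname{rank}(F),\quad\|Y''\|_2\le4e^{-bj}\|Y\|_2,\quad\|Y''\|_*\le\frac{4e^{-bj}\|F\|_*}{\sin^2\theta}.\tag{3.5}$$

Following [10], we shall split the right-hand side along its singular vectors and spend less rank on the smaller pieces. Summing the errors in the nuclear norm avoids a factor $\sqrt k$.

**Theorem 3.2.** *For all data in $\mathcal P$ and all $k\ge0$,*
$$\sigma_{k+1}(Z)\le\frac{40\kappa e^{2a+4b}}{\sin^2\theta}\,e^{-t_k}\sigma_1(Z).$$

*Proof.* By (3.2), $C_0-UWV^T$ has rank at most $2r$. The right-hand side of (3.1) also has rank at most $2r$, and $\|W\|_2\le\|A\|_2\|B\|_2\|Z\|_2$. Lemma 2.1 yields
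$$\sigma_{2r(i+1)+1}(E)\le4\kappa e^{-ai}\|Z\|_2\qquad(i\ge-1),\tag{3.6}$$
where the case $i=-1$ follows from $E=PZQ$.

Normalize $\|Z\|_2=1$. For $i\ge-1$, let $E_i$ be the part of the SVD of $E$ with indices $2r(i+1)+1,\ldots,2r(i+2)$, and put $F_i=E_i+E_i^T$. Then
$$Z=\sum_{i\ge-1}\mathcal S(F_i),\qquad\operatorname{rank}(F_i)\le4r,\qquad\|F_i\|_*\le16r\kappa e^{-ai}.$$
Set $t=t_k-2a-4b$ and $\omega=\kappa e^{-t}/\sin^2\theta$. We must show that $\sigma_{k+1}(Z)\le40\omega$, which is trivial if $t\le0$. Let $t>0$ and $\ell=\lceil t/a\rceil$.

By (3.4) and (3.6), the sum of the terms with $i\ge\ell$ has spectral norm at most $24\omega$. For $-1\le i<\ell$, apply (3.5) with $j_i=\lceil(t-ai)/b\rceil$. The sum of these $\ell+1$ errors has nuclear norm at most $64r(\ell+1)\omega$. It is therefore within $16\omega$, in the spectral norm, of a matrix of rank at most $4r(\ell+1)$.

Altogether, $Z$ is within $40\omega$ of a matrix whose rank is at most
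$$4r\sum_{i=-1}^{\ell-1}(j_i+3)\le\frac{4r}b\int_{-2}^{(t+4b)/a}(t+4b-ax)\,dx=\frac{2r}{ab}(t+2a+4b)^2=k.\qquad\square$$

**Remark 3.1.** The decay is geometric if either step is absent. If the equation is consistent over $SR^{n\times n}$, then $C_0=R$, and (3.5) gives
$$\sigma_{2r(j+2)+1}(Z)\le4e^{-bj}\sigma_1(Z).$$
If the least-squares symmetric solution is unique, then $Axx^TB\neq0$ for all $x\ne0$. Hence $P=Q=I$ and $Z=E$, so (3.6) applies to $Z$ itself.

For the lower bounds we use coefficients of the form
$$A=\begin{pmatrix}A_1&0\\A_2&A_3\Phi^T\end{pmatrix},\qquad B^T=\begin{pmatrix}B_1&0\\B_2&B_3\Psi^T\end{pmatrix}.\tag{3.7}$$
Here $A_1,B_1\in\mathbb R^{s\times s}$ and $A_3,B_3\in\mathbb R^{s'\times s'}$ are nonsingular. The matrices $\Phi,\Psi\in\mathbb R^{2s'\times s'}$ have orthonormal columns, and $(\Phi,\Psi)$ is nonsingular.

For such data, $\mathcal N$ and $\mathcal M$ correspond to the first $s$ and the last $2s'$ coordinates, and $H_0=\Phi\Phi^T+\Psi\Psi^T-I$. The matrices $U,V$ are obtained by appending zero rows to the factors of an SVD $A_1B_1^{-1}=U_1\Gamma V_1^T$. Also, $AA^+=I$ and $B^+B=I$. The second block row of $A^+$ is $\Phi A_3^{-1}(-A_2A_1^{-1},\,I)$, and similarly for $(B^T)^+$. Hence the last diagonal block of (3.3) reads
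$$Z_{22}+H_0Z_{22}H_0=\Phi L\Psi^T+\Psi L^T\Phi^T,\tag{3.8}$$
where
$$L=A_3^{-1}(-A_2A_1^{-1},\,I)\,C_0\,(-B_2B_1^{-1},\,I)^TB_3^{-T}.\tag{3.9}$$

We shall count singular values with the set
$$\Lambda_k=\{(i,j)\in\mathbb Z^2:\ i,j\ge1,\ a(i-1)+b(j-1)\le t_k\}.$$
The squares $[i-1,i]\times[j-1,j]$ with $(i,j)\in\Lambda_k$ cover the triangle $x,y\ge0$, $ax+by\le t_k$, and have larger total area. Therefore
$$4r|\Lambda_k|>4r\cdot\frac{t_k^2}{2ab}=k.\tag{3.10}$$

**Theorem 3.3.** *There are $c,c'>0$, depending only on $r,\kappa,\gamma,\theta$, with the following property. For every $k\ge0$, the class $\mathcal P$ contains data with $X^*=0$, $n\le c'(k+1)$ and*
$$\sigma_{k+1}(Z)\ge c\,e^{-t_k}\sigma_1(Z).$$

*Proof.* Fix $\eta\in(0,1)$ with $(\gamma+\eta)(1+\eta)\le\kappa(1-\eta)^2$. The integer $d\ge1$ will be chosen below. Let $\xi_1,\ldots,\xi_d$ be the $d$ Chebyshev nodes of the first kind on $[1,\gamma^2]$. Let $\pm\mu_1,\ldots,\pm\mu_d$, with $\mu_i>0$, be the $2d$ such nodes on $[-\cos\theta,\cos\theta]$. Define
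$$\Gamma_0=\operatorname{diag}(\sqrt{\xi_i}),\qquad M=\operatorname{diag}(\mu_i),\qquad u=d^{-1/2}(1,\ldots,1)^T\in\mathbb R^d,$$
$$\Phi_\pm=\frac1{\sqrt2}\begin{pmatrix}(I+M)^{1/2}\\\pm(I-M)^{1/2}\end{pmatrix}.$$
In (3.7), take $s=2rd$, $s'=2sd$ and
$$A_1=I_{2r}\otimes\Gamma_0,\qquad B_1=I_s,\qquad A_3=B_3=I_{s'},$$
$$A_2=\eta\begin{pmatrix}I_s\\0\end{pmatrix}\otimes u,\qquad B_2=\eta\begin{pmatrix}0\\I_s\end{pmatrix}\otimes u,\qquad\Phi=I_{2s}\otimes\Phi_+,\qquad\Psi=I_{2s}\otimes\Phi_-.$$
Finally, let $X^*=0$ and $C=\operatorname{diag}(R_0,0)$, where
$$R_0=\begin{pmatrix}0&I_r\\0&0\end{pmatrix}\otimes(\Gamma_0^{-1}uu^T).$$

These data satisfy conditions 1–4 of Problem 1.1. Indeed, $C$ has rank $r$ and $\Gamma=A_1$. The identity $\Phi_+^T\Phi_-=M$ shows that the nonzero principal angles have cosines $\mu_i$. The nonzero singular values of $A$ lie in $[1-\eta,\gamma+\eta]$, and those of $B$ lie in $[1-\eta,1+\eta]$. Moreover $\|C\|\le\sqrt r$, so (3.4) bounds $\sigma_1(Z)$ independently of $d$.

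Put
$$J=\begin{pmatrix}0&I_r\\I_r&0\end{pmatrix},\qquad G_1=\Big(\frac1{d(\xi_i+\xi_j)}\Big)_{i,j=1}^d.$$
Equations (3.1), (3.2) and (3.9) give in turn
$$W=\Gamma(J\otimes G_1),\qquad C_0=\operatorname{diag}(W,0),\qquad L=\eta^2\begin{pmatrix}0&J\otimes G_1\\0&0\end{pmatrix}\otimes uu^T.$$
Write $\operatorname{diag}(M,-M)=\operatorname{diag}(x_1,\ldots,x_{2d})$. Since $H_0=I_{2s}\otimes\operatorname{diag}(M,-M)$, the solution of (3.8) is
$$Z_{22}=\eta^2\begin{pmatrix}0&J\otimes G_1\otimes G_2\\J\otimes G_1\otimes G_2^T&0\end{pmatrix},$$
where
$$G_2=\Big(\operatorname{sgn}(x_j)\frac{\sqrt{(1+x_i)(1+x_j)}}{2d(1+x_ix_j)}\Big)_{i,j=1}^{2d}.$$
Thus the singular values of $Z_{22}$ are the numbers $\eta^2\sigma_i(G_1)\sigma_j(G_2)$, each repeated $4r$ times.

Up to column signs, $G_1$ and $G_2$ represent the integral operators of (2.2) for the measures $d^{-1}\sum\delta_{\xi_i}$ and $(2d)^{-1}\sum(1+x_i)\delta_{x_i}$. We compare these with the arcsine law on the first interval and with $(1+x)$ times the arcsine law on the second. Both comparison measures have type $0$. By Gauss–Chebyshev quadrature, their moments agree with those of the discrete measures up to order $2d-2$.

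For a polynomial kernel of degree less than $d$ in each variable, the nonzero singular values depend only on these moments. Our two kernels are analytic, so they are uniformly within $O(e^{-cd})$ of such polynomials. Hence the singular values of $G_1,G_2$ are within $O(e^{-cd})$ of those of the two continuous operators, uniformly in the index.

Choose $d$ to be a sufficiently large constant multiple of $t_k+1$, rounded up. Lemma 2.2 then gives
$$\sigma_i(G_1)\ge ce^{-ai},\qquad\sigma_j(G_2)\ge ce^{-bj}\qquad\text{for all }(i,j)\in\Lambda_k.$$
By (3.10), $\sigma_{k+1}(Z)\ge\sigma_{k+1}(Z_{22})\ge ce^{-t_k}$. Finally, $n=s+2s'=2rd+8rd^2\le c'(k+1)$. □

Theorems 3.2 and 3.3 prove (1.2), and hence (1.3).

**Remark 3.2.** Equations (3.1) and (3.3) cannot be replaced on $\mathcal P$ by one equation $T_1Z+ZT_2=F$ as in Lemma 2.1, with $\tau$ and $q=\operatorname{rank}(F)$ bounded. This holds however $T_1$, $T_2$ and $F$ are derived from the data. Indeed, for the example above, Lemma 2.1 would give $ce^{-t_k}\le4e^{-\rho(\tau)\lfloor k/q\rfloor}$. For fixed $\tau$, this forces $q\ge c\sqrt n$.

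## 4. A Random Example for Problem 1.1

In Theorem 3.3, different singular vectors of the first step are sent into mutually orthogonal invariant subspaces of the second. Gaussian coefficients behave in this way in the limit of large dimension.

**Theorem 4.1.** *Let $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{n\times m}$ be independent, with independent standard normal entries, and let $m/n\to\alpha\in(1/2,1)$. Let $X^*=0$, and let $C$ be a deterministic matrix of fixed rank $r\ge1$ whose nonzero singular values equal $1$. Define $t_k$ by (1.1) with*
$$\delta=\sqrt{2\alpha-1},\qquad\gamma=\Big(\frac{1+\delta}{1-\delta}\Big)^2,\qquad\sin\theta=\delta^2.$$
*There are $c,c'>0$, depending only on $\alpha$ and $r$, such that for every fixed $k\ge0$, with probability tending to one as $n\to\infty$,*
$$\frac c{k+1}\,e^{-t_k}\le\frac{\sigma_{k+1}(\widehat X)}{\sigma_1(\widehat X)}\le c'e^{-t_k}.$$

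*Proof.* Divide $A$ and $B$ by $\sqrt n$, which only rescales $Z=\widehat X$. Below, limits are in probability, and inequalities hold with probability tending to one for fixed indices. Put $s=2m-n$ and $s'=n-m$.

*Reduction to (3.7).* Almost surely $\dim\mathcal N=s$ and $\mathcal M=\mathcal N^\perp$. Choose orthonormal coordinates on these spaces, and the bases $\Phi,\Psi$, as functions of $\mathcal R(A^T)$ and $\mathcal R(B)$. The restriction of $\sqrt nA$ to its row space is then an $m\times m$ matrix independent of these two subspaces. Its law is left orthogonally invariant, and its Gram matrix has law $\mathcal W(m,n)$.

By the block decomposition of a Wishart matrix [8, Theorem 3.2.10], we may take $A$ to be a Haar orthogonal matrix times the matrix in (3.7), where
$$nA_1^TA_1\sim\mathcal W(s,m),\qquad nA_3^TA_3\sim\mathcal W(s',n),$$
and $\sqrt nA_2$ has independent standard normal entries. We choose the law of $A_3$ to be right orthogonally invariant. The same applies to $B^T$. The six blocks, the two Haar factors and the pair $(\Phi,\Psi)$ are independent. Moving the Haar factors to the right-hand side gives (3.7) with
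$$C=\sum_{i=1}^ru_iv_i^T,$$
where $(u_i)$ and $(v_i)$ are independent uniformly distributed orthonormal frames in $\mathbb R^m$.

*The spectra.* By Lemma 2.4(i), the matrices $A,B,A_1,B_1,A_3,B_3$ and their pseudoinverses have spectral norms bounded in terms of $\alpha$.

Apply Lemma 2.4(ii) to $nB_1^TB_1$ and $nA_1^TA_1$, in both orders, with $\tan\chi_1=\delta$ and $\chi_2=\pi/4$. The extreme values of the $\gamma_i^2$ tend to $\gamma^{-1}$ and $\gamma$, and their empirical distribution tends to a law $\nu_1$ of type $1$ on $[\gamma^{-1},\gamma]$.

The nonzero principal angles are also those between the orthogonal complements of $\mathcal R(A^T)$ and $\mathcal R(B)$. Apply Lemma 2.4(ii) with $\sin^2\chi_1=\sin^2\chi_2=1-\alpha$. We obtain $\|H_0\|_2^2\to4\alpha(1-\alpha)=\cos^2\theta$. The empirical eigenvalue distribution of $H_0$ tends to the law $\nu_2$ with density proportional to $\sqrt{\cos^2\theta-x^2}/(1-x^2)$, which has type $1$.

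Thus conditions 1–4 of Problem 1.1 hold with a fixed $\kappa$ and with parameters arbitrarily close to $\gamma,\theta$. Since $\rho$ is continuous and $k$ is fixed, Theorem 3.2 proves the upper bound. Also, $\sigma_1(Z)\le c'$ by (3.4).

*The first equation.* We use a standard second-moment fact. If $S\in\mathbb R^{m\times m}$ has bounded spectral norm and is independent of the frames, then
$$u_i^TSu_j-\delta_{ij}\operatorname{tr}(S)/m\to0,\qquad u_i^TSv_j\to0,\tag{4.1}$$
and likewise for $v_i^TSv_j$.

By (3.1) and (4.1), Lemma 2.3 applies to $Y=\Gamma^{-1}W$ with $T=\Gamma^2$, $y_i=\Gamma U^Tu_i$, $z_i=V^Tv_i$ and $w_i=1$. The two limiting measures are positive multiples of $x\,d\nu_1$ and $d\nu_1$. Lemma 2.2 gives
$$\sigma_{2ri}(W)\ge c\,i^{-1}e^{-ai}\qquad(i\ge1).$$

*Passage to the second equation.* By (3.2) and (3.9), $L$ differs by a matrix of rank at most $2r$ from
$$A_3^{-1}A_2NB_2^TB_3^{-T},\qquad N=A_1^{-1}U_1WV_1^TB_1^{-T}.$$
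The matrix $N$ is independent of $A_2$ and $B_2$. If $O$ consists of its first $q$ left singular vectors, with $q$ fixed, then $(A_2O)^T(A_2O)\to(1-\alpha)I_q$. Hence $\sigma_q(A_2N)\ge c\sigma_q(N)$, with $c$ independent of $q$. Repeating this for $B_2$ and $(A_2N)^T$ yields
$$\sigma_{2ri}(L)\ge c\,\sigma_{2r(i+1)}(W)\ge c\,i^{-1}e^{-ai}\qquad(i\ge1).\tag{4.2}$$

*The second equation.* The matrix $C_0$ does not depend on $A_3,B_3,\Phi,\Psi$. By (3.9), $L$ is independent of $(\Phi,\Psi)$, and its law is orthogonally invariant on both sides. We may therefore write
$$L=\sum_l\sigma_l(L)\,o_l\tilde o_l^T,$$
where $(o_l)$ and $(\tilde o_l)$ are Haar bases, independent of each other, of the singular values and of $(\Phi,\Psi)$.

Truncating this sum after $q$ terms changes the solution of (3.8) by at most $c'\sigma_{q+1}(L)$ in the spectral norm. Since $L=\Phi^TE_{22}\Psi$, estimate (3.6) bounds this change by $c'e^{-cq}$. It also bounds $\sigma_1(L)$.

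Apply Lemma 2.3 to the truncated equation, with $T=H_0$, $y_l=\Phi o_l$, $z_l=\Psi\tilde o_l$ and $w_l=\sigma_l(L)$. Its hypotheses follow from (4.1) in dimension $s'$ and from the description of $H_0$ in Section 2. Both limiting measures equal $(1+x)\,d\nu_2$.

Let $q\ge2ri$ for all $(i,j)\in\Lambda_k$. By Lemma 2.2 and (4.2), each such pair accounts for $4r$ singular values of the truncated solution, each at least
$$c\,(ij)^{-1}e^{-ai-bj}\ge\frac c{k+1}\,e^{-t_k}.$$
Here we used $i,j\le c'\sqrt{k+1}$, and the constants do not depend on $q$. Fix $q$, depending on $k$, so large that the truncation error is less than half of this bound. Then (3.10) and $\sigma_1(Z)\le c'$ complete the proof. □

Theorem 4.1 leaves a factor $k+1$ between its two bounds, and it does not say how large $n$ must be in terms of $k$. The worst-case result (1.2) has neither limitation.

**Example 1.** Take $r=1$ and $\alpha=5/8$ in Theorem 4.1. Then $\gamma=9$ and $\sin\theta=1/4$, so
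$$a=\rho(81)\approx1.707,\qquad b=\rho\big((4+\sqrt{15})^4\big)\approx1.024,\qquad t_k\approx0.935\sqrt k.$$
The leading term of (1.3) is about $1.14\log^2(1/\varepsilon)$.

For comparison, keep $A$ and $B$ and take a consistent right-hand side of rank one, $C=Axx^TB$. With probability tending to one, Remark 3.1 gives $\sigma_{2j+5}(\widehat X)\le4e^{-1.02j}\sigma_1(\widehat X)$ for all $j\ge0$. A rank of $2\log(1/\varepsilon)+O(1)$ then suffices. With the coefficients and the rank of $C$ unchanged, inconsistency alone turns geometric decay into root-exponential decay.
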